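# A Tight Quadratic Exponent for Robust Best-Box Selection with Information Discovery and Polyhedral Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider robust optimization with decision-dependent information discovery (DDID), where $n$ costs range over a polytope defined by bounds and $s$ further constraints. Omer, Poss and Rougier showed that the min-max problem reduces to $O(n^s)$ nominal problems, whatever the signs of the constraints. We show that the signs do matter when the observations have to be chosen, and that the exponent can then be quadratic in $s$.

Our main result concerns the best-box problem, in which one item is selected. For fixed $s$, deciding whether its optimal value is below a threshold takes $\Theta(n^{s^2+s-1})$ calls to a linear optimization oracle over the set of allowed observations. The lower bound holds for adaptive randomized algorithms. With non-negative constraints, $sn$ calls suffice. The upper bound extends to any nominal problem whose solutions contain no observable item.

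We then consider observations limited only by a cardinality bound and a list of unobservable items. The Exponential Time Hypothesis excludes a running time of $f(s)\,n^{o(s^2)}$ for such instances and, unconditionally, sharp formulations can require $n^{\Omega(s^2)}$ inequalities.

**Keywords** robust combinatorial optimization, information discovery, oracle complexity, extended formulations.

## 1 Introduction

In decision-dependent information discovery (DDID), a decision maker measures some of the uncertain costs before committing to a solution. We use the model of Omer, Poss and Rougier [13], which involves a cost vector $c$ and three non-empty sets.

- $\mathcal W\subseteq\{0,1\}^n$ contains the allowed observations.
- $\mathcal Y\subseteq\{0,1\}^n$ contains the solutions of the nominal problem.
- $\Xi=\{\xi\in\mathbb R^n\mid A\xi\le r,\ 0\le\xi\le d\}$ is the uncertainty polytope, where $A$ has $s$ rows.

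Let $\Xi(w,\bar\xi)$ contain the points of $\Xi$ that agree with $\bar\xi$ on every coordinate $i$ with $w_i=1$. The problem is

$$z^{\rm DDID}=\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w)=\max_{\bar\xi\in\Xi}\ \min_{y\in\mathcal Y}\ \max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty. \tag{DDID}$$

When $\mathcal Y$ is the set of unit vectors, we call (DDID) the *best-box problem*, after [16].

The results of [13] allow $A$ to have entries of both signs. They reduce the min-max problem to $O(n^s)$ nominal problems. For nominal problems with a compact linear description, they also express $\Phi(w)$ as a linear program of size $n^{s+O(1)}$. The choice of $w$, however, is left to enumeration or to a mixed-integer solver. We ask whether this choice can in turn be reduced to linear problems over $\mathcal W$, and how many of them are needed.

### 1.1 Literature Review

Bertsimas and Sim [2] proved that a min-max problem with budget uncertainty is solved by $n+1$ nominal problems. Poss [14] extended this to a fixed number of knapsack constraints, that is, to $A\ge0$, and [13] removed the sign condition. Robust DDID was studied by Vayanos et al. [16] through $K$-adaptability and by Paradiso et al. [12] through nested decomposition. Kurtz [11] bounded the number of policies that make $K$-adaptability exact.

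The work closest to ours concerns a single budget constraint. Chen, Goerigk and Poss [5] studied the selection of one item. They proved hardness for general $\mathcal W$ and gave algorithms for cardinality and knapsack constraints. Chen, German, Omer and Poss [4] then proved that (DDID) is $\mathcal{NP}$-complete when two items are selected and $\mathcal W$ is given by a cardinality constraint. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial reduction to linear problems covers all nominal problems. They also showed that the threshold version of the best-box problem with budget uncertainty reduces to $n$ linear problems over $\mathcal W$ [4, Proposition 2]. We know of no extension of this reduction to several constraints, and of no lower bound on the number of linear problems.

We borrow two tools. Lemma 3 is a variant of Rockafellar's conformal decomposition into elementary vectors [15]. The passage from Theorem 6 to Corollary 7 follows the idea of hiding sets, used by Kaibel and Weltge [9] to bound the size of integer programs.

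### 1.2 Contributions and structure of the paper

The table summarizes our results on deciding whether $z^{\rm DDID}<\eta$ for the best-box problem. A *call* minimizes a linear function over $\mathcal W$.

| $A$ | $\mathcal W$ | Cost | Reference |
|---|---|---|---|
| non-negative | arbitrary | at most $sn$ calls | Corollary 2 |
| arbitrary | cardinality bound | $O(n^{s-1})$ sorts | Observation 1 |
| arbitrary | cardinality bound and unobservable items | time $n^{\Theta(s^2)}$, the lower bound under ETH | Theorems 4 and 10 |
| arbitrary | arbitrary | $\Theta(n^{s^2+s-1})$ calls | Theorem 4, Corollary 7 |

For $s=1$, the last line shows that the reduction of [4] is optimal up to a constant factor. For $s=2$ the exponent is 5, and for $s=3$ it is 11.

The exponent has a simple reading. A proof that $\Phi(w)<\eta$ uses up to $s$ items, each with its own dual vector in $\mathbb R^s$. It must specify the items ($s$ choices), the directions of their dual vectors ($s(s-1)$ choices), and the direction of the sum of these vectors ($s-1$ choices). We construct instances in which all these choices are independent.

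We also treat arbitrary nominal problems under *indirect observation*, meaning that no observable item belongs to a solution. In that setting (DDID) reduces to $O(n^s)$ nominal problems and $O(n^{s^2+s-1})$ calls. It also has a sharp formulation of size $n^{O(s^2)}$ whenever $\operatorname{conv}(\mathcal W)$ has a compact description (Theorem 5). We show that size $n^{\Omega(s^2)}$ is necessary (Theorem 11). So, for large $s$, formulations of the size given in [13] cannot be strengthened into sharp ones.

Section 2 contains the preliminary results and Section 3 the upper bounds. Section 4 proves the oracle lower bound. Section 5 turns to cardinality constraints. The appendix contains two deferred proofs.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The unit vectors are $e_k$, the all-ones vector is $\mathbf 1$, and $a_i$ is column $i$ of $A$. For $\alpha\in\mathbb R^s$, let

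$$g_i(\alpha)=d_i[-a_i^T\alpha]^+ .$$

Given a family of vectors $\beta_k\in\mathbb R^s$, we always write $\theta=\sum_k\beta_k$. All data are rational. Constants in oracle and size bounds may depend on $s$.

A *sharp formulation* is a linear system whose projection on $(w,\eta)$ is $\operatorname{conv}\{(w,\eta)\mid w\in\mathcal W,\ \eta\ge\Phi(w)\}$. Its size is its number of inequalities.

## 2 Preliminary results and easy cases

### 2.1 Certificates for the best-box problem

If $\eta>\min_i(c_i+d_i)$, then $\Phi(w)<\eta$ for every $w$. We therefore assume that $\eta\le\min_i(c_i+d_i)$, and define the *weight* of item $i$ as $\ell_i=[\eta-c_i]^+\le d_i$. For $\beta=(\beta_1,\dots,\beta_n)$ with $\beta_k\in\mathbb R^s_+$, let

$$L(w,\beta)=r^T\theta+\sum_{i}w_i\Big(g_i(\theta)-\ell_i[a_i^T\theta]^+\Big)+\sum_{i}(1-w_i)\Big(\sum_{k}g_i(\beta_k)-\ell_i[a_i^T\beta_i]^+\Big).$$

**Lemma 1.** *In the best-box problem, $\Phi(w)<\eta$ if and only if $L(w,\beta)<0$ for some $\beta\ge0$.*

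**Proof.** We have $\Phi(w)\ge\eta$ if and only if there are $\xi^1,\dots,\xi^n\in\Xi$ that agree on the observed coordinates and satisfy $\xi^k_k\ge\ell_k$ for each $k$. Let $B$ be the non-empty polytope of tuples that satisfy all these conditions except possibly $A\xi^k\le r$. By Farkas' lemma, no tuple of $B$ satisfies the omitted constraints if and only if some $\beta\ge0$ has

$$\max_{B}\sum_k\beta_k^T(r-A\xi^k)<0 .$$

This maximum separates by coordinates. An observed coordinate $i$ is a single variable in $[\ell_i,d_i]$, with coefficient $-a_i^T\theta$. An unobserved coordinate $i$ gives one variable for each $k$, with coefficient $-a_i^T\beta_k$. That variable ranges over $[\ell_i,d_i]$ if $k=i$, and over $[0,d_i]$ otherwise. The maximum is therefore $L(w,\beta)$. ◀

**Corollary 2.** *If $A\ge0$, then $sn$ calls decide whether $z^{\rm DDID}<\eta$ in the best-box problem.*

**Proof.** For $A\ge 0$, the function $L(w,\cdot)$ is linear on the non-negative orthant of $\mathbb R^{sn}$. It takes a negative value there if and only if it does so at one of the $sn$ unit vectors. For each of these, $L$ is affine in $w$. ◀

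### 2.2 Conformal decompositions

Consider vectors $\alpha_1,\dots,\alpha_M\in\mathbb R^m_+$ and $b_1,\dots,b_p\in\mathbb R^m$, and let $\theta(u)=\sum_v u_v\alpha_v$. A non-negative combination $u=\sum_j\gamma_ju^j$ is *conformal* if each $b_i^T\theta(u^j)$ is zero or has the sign of $b_i^T\theta(u)$. The functions $[\pm b_i^T\theta(\cdot)]^+$ are additive along such a combination.

**Lemma 3.** *One can compute a set $\mathcal U\subset\mathbb R^M_+$ of at most $\sum_{t=1}^m\binom Mt\binom p{t-1}$ vectors such that every $u\in\mathbb R^M_+$ is a conformal combination of members of $\mathcal U$.*

**Proof.** Fix $u$. The vectors $u'\ge0$ such that each $b_i^T\theta(u')$ is zero or has the sign of $b_i^T\theta(u)$ form a pointed cone that contains $u$. Let $u'$ span an extreme ray of this cone, and let $t$ be the size of its support.

If $\theta(u')=0$, then $\alpha_v=0$ on the support. The corresponding unit vectors lie in the cone, so $t=1$. Otherwise, $u'$ is determined on its support, up to scaling, by $t-1$ independent equations $b_i^T\theta(\cdot)=0$. These $b_i$ are linearly independent and orthogonal to $\theta(u')\neq0$, so $t\le m$.

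It thus suffices to enumerate all supports of size $t\le m$ and all sets of $t-1$ equations. Whenever the solutions form a line with a non-negative generator, we put one such generator in $\mathcal U$. ◀

Taking the unit vectors of $\mathbb R^s$ as the $\alpha_v$, and $b_i=a_i$, gives a set of $O(n^{s-1})$ directions, which we denote by $\mathcal R\subset\mathbb R^s_+$. These directions suffice when any $q$ items may be observed.

**Observation 1.** *Consider the best-box problem with $\mathcal W=\{w\mid\sum_iw_i\le q\}$ and $q<n$. Then $z^{\rm DDID}<\eta$ if and only if, for some $\alpha\in\mathcal R$, the sum of the $q+1$ largest values $\ell_i[a_i^T\alpha]^+$ exceeds $r^T\alpha+\sum_ig_i(\alpha)$.*

**Proof.** See Appendix A. ◀

### 2.3 Boxes and sensors

Our hard instances use thresholds $\eta\le2$ and two kinds of items.

- A *box of group $k$* has column $e_k$. The groups are indexed by $k\in[s']$, where $s'\le s$.
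- A *sensor with vector $h$* has column $-h$ and cost $c_i=2$, so its weight is zero.

For a matrix $\beta\in\mathbb R^{s'\times s}$ with rows $\beta_k$, the contribution of the sensors is

$$S(w,\beta)=\sum_{\text{sensors }i}d_i\Big(w_i[h_i^T\theta]^++(1-w_i)\sum_{k\in[s']}[h_i^T\beta_k]^+\Big).$$

This function is convex in $\beta$.

**Observation 2.** *Suppose that every item is a box or a sensor, and that each group has an unobserved box. In group $k$, let $O_k$ be the total weight of the observed boxes and $M_k$ the largest weight of an unobserved box. Then $\Phi(w)<\eta$ if and only if some $\beta\in\mathbb R_+^{s'\times s}$ satisfies*

$$r^T\theta+S(w,\beta)-\sum_{k\in[s']}(O_k\theta_k+M_k\beta_{kk})<0. \tag{1}$$

**Proof.** Given such a matrix, assign row $k$ to a heaviest unobserved box of group $k$, and assign zero to all other items. Then $L$ equals the left-hand side of (1).

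Conversely, given a certificate from Lemma 1, sum its vectors over each group and add those of the sensors to the first row. This leaves $\theta$ unchanged. It does not increase $\sum_kg_i(\beta_k)$, because $g_i$ is subadditive. Finally, the terms $\ell_i[a_i^T\beta_i]^+$ of the unobserved boxes of group $k$ add up to at most $M_k\beta_{kk}$. ◀

## 3 Reducing DDID to linear problems over $\mathcal W$

### 3.1 The best-box problem

**Theorem 4.** *Fix $s$. Given a best-box instance and $\eta$, one can compute in polynomial time $O(n^{s^2+s-1})$ affine functions of $w$ such that $\Phi(w)<\eta$ if and only if one of them is negative at $w$. Hence, $O(n^{s^2+s-1})$ calls decide whether $z^{\rm DDID}<\eta$.*

**Proof.** For $u\ge0$ indexed by $[n]\times\mathcal R$, let $\beta_k(u)=\sum_\alpha u_{k\alpha}\alpha$ and $\theta(u)=\sum_k\beta_k(u)$. Define

$$\begin{aligned}\Lambda(w,u)={}&r^T\theta(u)+\sum_iw_i\Big(g_i(\theta(u))-\ell_i[a_i^T\theta(u)]^+\Big)\\&+\sum_i(1-w_i)\Big(\sum_{k,\alpha}u_{k\alpha}\,g_i(\alpha)-\sum_\alpha u_{i\alpha}\,\ell_i[a_i^T\alpha]^+\Big).\end{aligned}$$

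Both $g_i$ and $g_i-\ell_i[a_i^T\cdot]^+$ are maxima of linear functions, the latter because $\ell_i\le d_i$. They are thus sublinear, so $L(w,\beta(u))\le\Lambda(w,u)$. Conversely, given $\beta\ge0$, decomposing each $\beta_k$ conformally along $\mathcal R$ yields $u$ with $\Lambda(w,u)=L(w,\beta)$. By Lemma 1, $\Phi(w)<\eta$ if and only if $\Lambda(w,u)<0$ for some $u\ge0$.

Now apply Lemma 3 a second time, with $m=s$, $b_i=a_i$, and the vector $\alpha$ attached to each of the $M=O(n^s)$ indices $(k,\alpha)$. The resulting set $\mathcal U$ has $O(M^sn^{s-1})=O(n^{s^2+s-1})$ elements. The function $\Lambda(w,\cdot)$ is additive along conformal combinations. It therefore takes a negative value if and only if it does so on $\mathcal U$. The required affine functions are $\Lambda(\cdot,u)$ for $u\in\mathcal U$. ◀

Each $\Phi(w)$ is the value of a linear program of polynomial size, so bisection on $\eta$ finds an optimal $w$. When $s$ is part of the input, the method takes $(n+s)^{O(s^2)}$ times a polynomial in the input length, counting each call as one step.

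### 3.2 Indirect observation

We say that observation is *indirect* if $[n]$ is partitioned into sets $I$ and $J$ such that every $y\in\mathcal Y$ vanishes on $J$ and every $w\in\mathcal W$ vanishes on $I$. The observed parameters then act on the costs only through $A\xi\le r$.

**Theorem 5.** *Fix $s$ and suppose that observation is indirect. After solving $O(n^s)$ nominal problems, one can compute $O(n^{s^2+s-1})$ affine functions whose minimum equals $\Phi$ on $\mathcal W$. Hence, $O(n^{s^2+s-1})$ calls solve (DDID). If $\operatorname{conv}(\mathcal W)$ has an extended formulation with $\mu\geq1$ inequalities, then (DDID) has a sharp formulation of size $O(\mu\, n^{s^2+s-1})$.*

**Proof.** See Appendix B. ◀

## 4 The exponent cannot be lowered

The lower bound rests on many good observations, any two of which can be recombined into two bad ones.

**Theorem 6.** *Let $s\ge1$ and $N\ge2$. There are a best-box instance with $s$ rows and at most $3s^3N$ items, and a set $\mathcal H$ of $N^{s^2+s-1}$ binary vectors, with the following properties.*

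1. *$\Phi(w)<1$ for each $w\in\mathcal H$.*
2. *For any distinct $w,w'\in\mathcal H$, there are binary vectors $v,v'$ such that $v+v'=w+w'$, $\Phi(v)\ge1$ and $\Phi(v')\ge1$.*

**Corollary 7.** *Let $n\ge6s^3$. Consider an algorithm that knows $c$ and $\Xi$, accesses $\mathcal W$ only through calls, and decides whether $z^{\rm DDID}<1$ in the best-box problem with error probability at most $1/3$. On some instance with $n$ items and $s$ rows, its expected number of calls is at least*

$$\tfrac13\left\lfloor n/(3s^3)\right\rfloor^{s^2+s-1}.$$

**Proof.** Apply Theorem 6 with $N=\lfloor n/(3s^3)\rfloor$, and pad the instance to $n$ items by adding items with $c_i=2$ and $d_i=0$. Let $\mathcal W_0=\{w\mid\Phi(w)\ge1\}$. The answer is "no" for $\mathcal W_0$, and it is "yes" for $\mathcal W_0\cup\{w\}$ whenever $w\in\mathcal H$.

Say that an objective $f$ *exposes* $w\in\mathcal H$ if $f^Tw<\min_{v\in\mathcal W_0}f^Tv$. By property 2, no objective exposes two members of $\mathcal H$. If $f$ does not expose $w$, we let the oracle give the same answer for $\mathcal W_0\cup\{w\}$ as for $\mathcal W_0$.

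The executions on these two sets then coincide until $w$ is exposed. So the execution on $\mathcal W_0$ must expose $w$ with probability at least $1/3$. Summing over $w\in\mathcal H$ gives the bound. ◀

We prove Theorem 6 in two steps. The sensors provide the exponent $s^2-1$, and the boxes provide the remaining $s$.

### 4.1 Pinning a matrix with sensors

We use $s'=s$ groups. The next lemma shows that the state of the sensors can prescribe every degree of freedom of $\beta$ other than its scale, without changing the optimal value.

**Lemma 8.** *Let $\mathcal X=[N]^{s^2-1}$. There are $\rho>0$ and $(s+1)(s^2-1)N$ sensors with $d_i=1$ that have the following property. For each $x\in\mathcal X$, there are an observation $v^x$ of the sensors and a matrix $\beta^x\in\mathbb R_+^{s\times s}$ such that the function*

$$\Psi_x(\beta)=S(v^x,\beta)+\rho\,\mathbf 1^T\theta-\operatorname{tr}\beta$$

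*and the matrices $\beta^x$ satisfy:*

(i) *$\Psi_x\ge0$, $\Psi_x(\beta^x)=0$, and $\Psi_x$ vanishes only at multiples of $\beta^x$;*

(ii) *$\beta^x_{kk}>\theta^x_k/2$ for each $k$, where $\theta^x$ is the sum of the rows of $\beta^x$;*

(iii) *$\beta^x$ and $\beta^{x'}$ are not proportional if $x\ne x'$.*

**Proof.** For $s=1$, take no sensor, $\rho=1$ and $\beta^x=1$. Assume now that $s\ge2$, and set $\rho=2/3$. We index the coordinates of $x$ by a set $E$ of size $s^2-1$. It consists of the pairs $(k,t)\in[s]^2$ with $k\ne t$, and of the integers $k\in[s-1]$.

*The target matrices.* For a small $\varepsilon>0$ and each $j\in[N]$, define the vectors and linear forms

$$\begin{aligned}h_{(k,t),j}&=\varepsilon j\,e_k-e_t,& f_{(k,t),j}(\beta)&=h_{(k,t),j}^T\beta_k,\\ h_{k,j}&=s\,e_k-(1+\varepsilon j)\mathbf 1,& f_{k,j}(\beta)&=h_{k,j}^T\theta.\end{aligned}$$

Fix $x$ and consider the equations $f_{\nu,x_\nu}(\beta)=0$ for $\nu\in E$. Those indexed by pairs state that $\beta=\operatorname{diag}(\lambda)(\mathrm{Id}+\varepsilon X)$ for some $\lambda$, where $X$ has zero diagonal and off-diagonal entries $x_{(k,t)}$. The others state that $\theta=(\mathrm{Id}+\varepsilon X)^T\lambda$ is a multiple of the vector $\theta^x$ defined by

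$$\theta^x_k=1+\varepsilon x_k\quad(k<s),\qquad \mathbf 1^T\theta^x=s.$$

For small $\varepsilon$, the solutions thus form a line. Let $\beta^x$ be the solution with $\theta=\theta^x$. It tends to $\mathrm{Id}$ as $\varepsilon\to0$. For small $\varepsilon$, it is therefore non-negative and satisfies (ii). Property (iii) holds because $x$ can be read from any non-zero multiple of $\beta^x$.

We fix $\varepsilon<1/N^2$ small enough that the following signs hold at every $\beta^x$, for all $j\in[N]$.

(a) If $h=h_{(k,t),j}$, then $h^T\beta_l<0$ for each $l\ne k$, and $h^T\theta<0$.

(b) If $h=h_{k,j}$, then $h^T\beta_k>0$, and $h^T\beta_l<0$ for each $l\neq k$.

(c) If $h=e_k-\rho\mathbf 1$, then $h^T\beta_k>0$, $h^T\beta_l<0$ for each $l\ne k$, and $h^T\theta<0$.

All of these are strict in the limit $\varepsilon=0$, $\beta=\mathrm{Id}$, except for (a) with $l\notin\{k,t\}$. In that case,

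$$h^T\beta^x_l=\varepsilon\lambda_l\,(\varepsilon j\,x_{(l,k)}-x_{(l,t)})<0 .$$

*The main sensors.* Let $\kappa>0$ be small. For each $(\nu,j)\in E\times[N]$, create a sensor with vector $\kappa h_{\nu,j}$. Its state in $v^x$ is as follows.

- If $\nu$ is a pair, the sensor is unobserved exactly when $j=x_\nu$.
- If $\nu$ is an integer, the sensor is observed exactly when $j=x_\nu$.

Let $\beta$ be near $\beta^x$. By (a), the sensors of a pair $\nu$ contribute $\kappa[f_{\nu,x_\nu}(\beta)]^+$ to $S(v^x,\beta)$. By (b), the sensors of an integer $\nu=k$ contribute

$$\kappa[f_{k,x_k}(\beta)]^++\kappa\sum_{j\ne x_k}h_{k,j}^T\beta_k .$$

Since $[f]^+=(|f|+f)/2$, both contributions can be written as

$$\tfrac\kappa2|f_{\nu,x_\nu}(\beta)|+\kappa\sum_{l\in[s]}p_{\nu,x_\nu,l}^T\,\beta_l, \tag{2}$$

where the vectors $p_{\nu,j,l}$ depend neither on $\kappa$ nor on the other coordinates of $x$.

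*The correcting sensors.* For each $(\nu,j,l)\in E\times[N]\times[s]$, create a sensor with vector

$$\frac{e_l-\rho\mathbf 1}{|E|}-\kappa\,p_{\nu,j,l}.$$

It is unobserved in $v^x$ exactly when $j=x_\nu$. We fix $\kappa$ small enough that these vectors retain the signs of (c) at every $\beta^x$. Near $\beta^x$, the observed correcting sensors then contribute zero. The $s$ unobserved ones with index $\nu$ contribute

$$\frac{\operatorname{tr}\beta-\rho\,\mathbf 1^T\theta}{|E|}-\kappa\sum_{l\in[s]}p_{\nu,x_\nu,l}^T\,\beta_l. \tag{3}$$

*Conclusion.* Summing (2) and (3) over $\nu\in E$ gives

$$\Psi_x(\beta)=\tfrac\kappa2\sum_{\nu\in E}|f_{\nu,x_\nu}(\beta)|\qquad\text{for all $\beta$ near $\beta^x$}.$$

So $\beta^x$ is a local minimizer of value zero. Since $\Psi_x$ is convex on $\mathbb R^{s\times s}$, it is a global minimizer. The set of minimizers is convex and, near $\beta^x$, it coincides with the line spanned by $\beta^x$. It is therefore contained in that line, which proves (i). ◀

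### 4.2 Proof of Theorem 6

*The instance.* Let $\eta=1$. We choose $\delta\in(0,1/2)$ and $\gamma\in(0,\rho)$ at the end of the proof. Take two copies of each sensor of Lemma 8, each with $d_i=1/2$.

Each group $k\in[s]$ contains $N$ triples of boxes. The boxes of a triple have weights $1$, $1-\delta$ and $\delta/2$, and a box of weight $\ell$ has $c_i=1-\ell$ and $d_i=1$. A triple thus has total weight $\omega=2-\delta/2$. We set

$$r_k=\rho+(N-1)\omega-\gamma\qquad(k\in[s]),$$

so that $0\in\Xi$. The number of items is $3sN+2(s+1)(s^2-1)N\le3s^3N$.

Let $T_k=N\omega-O_k$ be the total weight of the unobserved boxes of group $k$. The left-hand side of (1) becomes

$$S(w,\beta)+(\rho-\gamma)\mathbf 1^T\theta+\sum_k\big((T_k-\omega)\theta_k-M_k\beta_{kk}\big). \tag{4}$$

For $x\in\mathcal X$ and $b\in[N]^s$, define $w^{x,b}$ as follows. It uses $v^x$ on both copies of the sensors. In each group $k$, it observes every box outside triple $b_k$, and no box of that triple. Let $\mathcal H$ be the set of these $N^{s^2-1}N^s$ vectors.

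*Property 1.* For $w^{x,b}$, we have $T_k=\omega$ and $M_k=1$. So (4) equals $\Psi_x(\beta)-\gamma\mathbf 1^T\theta$, which is negative at $\beta^x$.

*Property 2.* Let $w=w^{x,b}$ and $w'=w^{x',b'}$ be distinct. Suppose first that $x\ne x'$. Obtain $v$ and $v'$ from $w$ and $w'$ by exchanging the states of the second copies of the sensors. For both $v$ and $v'$, expression (4) equals

$$\tfrac12\big(\Psi_x(\beta)+\Psi_{x'}(\beta)\big)-\gamma\mathbf 1^T\theta. \tag{5}$$

Suppose next that $x=x'$, and choose $k$ with $b_k\ne b'_k$. Outside group $k$, let $v=w$ and $v'=w'$. In group $k$, consider the six boxes of triples $b_k$ and $b_k'$. Vector $v$ leaves unobserved only the two boxes of weight 1, and $v'$ only the other four. Then $v+v'=w+w'$, and

$$(T_k,M_k)=(2,\,1)\ \text{ for }v,\qquad (T_k,M_k)=(2-\delta,\,1-\delta)\ \text{ for }v'.$$

Compared with $w$, expression (4) increases by $\delta\theta_k/2$ for $v$, and by $\delta(\beta_{kk}-\theta_k/2)$ for $v'$. As $\theta_k\ge\beta_{kk}$, in both cases it is at least

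$$\Psi_x(\beta)+\delta(\beta_{kk}-\theta_k/2)-\gamma\mathbf 1^T\theta. \tag{6}$$

It remains to make (5) and (6) non-negative for all $\beta\geq0$. By homogeneity, we may restrict $\beta$ to the simplex $\Delta=\{\beta\ge0\mid\mathbf 1^T\theta=1\}$.

By (i) and (iii), $\Psi_x+\Psi_{x'}$ is positive on $\Delta$ when $x\neq x'$. By (i) and (ii), $\Psi_x$ is positive on the compact set $\{\beta\in\Delta\mid\beta_{kk}\le\theta_k/2\}$. Hence, for small $\delta$, the function $\Psi_x+\delta(\beta_{kk}-\theta_k/2)$ is positive on all of $\Delta$.

There are finitely many choices of $x$, $x'$ and $k$. We fix one $\delta$ that suits all of them, and then take $\gamma$ below the minima over $\Delta$ of all these positive functions. Observation 2 yields $\Phi(v)\ge1$ and $\Phi(v')\ge1$. ◀

## 5 The case of a cardinality constraint

The sets $\mathcal W$ of Corollary 7 have no particular structure. We now show that the exponent remains quadratic for

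$$\mathcal W=\Big\{w\in\{0,1\}^n\ \Big|\ \sum_iw_i\le q,\ \ w_i=0\text{ for each }i\in I\Big\}, \tag{7}$$

where $I$ is a given set of unobservable items. Observation 1 shows that $I$ cannot be taken empty for this purpose.

### 5.1 Encoding $\Theta(s^2)$ variables in $s$ rows

Let $m\ge2$, $N\ge2$ and $s=4m$. There are $2m$ *box rows*, indexed by $[2m]$, and $2m$ *auxiliary rows*. Half of the rows of each kind are called *left*, and the others *right*. A *variable* $x_{lt}$ is attached to each box row $l$ and each auxiliary row $t$ on the same side. This gives $K=m^2$ left variables and $K$ right variables.

A *condition* on a variable $x$ is either $x\le j$ or $x\ge j+1$, for some $j\in[N-1]$. We write it as $\sigma x\le b$ with $\sigma=\pm1$. A *test* consists of a condition $\sigma x_{lt}\le b$ on a left variable and a condition $\sigma'x_{l't'}\le b'$ on a right variable. An assignment *passes* the test if it satisfies both.

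Given a multiset $\mathcal T$ of tests and an integer $P\le|\mathcal T|$, we build a best-box instance with $q=2m+|\mathcal T|-P$. We set $r=1$ on the box rows and $r=0$ on the auxiliary rows. For each box row $l$, there is one box with column $e_l$, $c_i=0$ and $d_i=2$. These boxes form the set $I$. All other items are sensors with $d_i=1$, of three types.

- *Balancing sensors.* For each $l\in[2m]$, one sensor has vector $e_{l+1}-e_l$, with indices taken modulo $2m$.
- *Guards.* For each side, $q+1$ identical sensors have entries $1$ on the auxiliary rows of that side, $-mN$ on the box rows of that side, and $0$ elsewhere.
- *Test sensors.* For each test in $\mathcal T$, one sensor has vector
$$\sigma e_t+\sigma'e_{t'}-b\,e_l-b'e_{l'}-2N\sum_{k\in[2m]\setminus\{l,l'\}}e_k .$$

**Lemma 9.** *Every $w\in\mathcal W$ has $\Phi(w)\ge1$. Equality holds if and only if $w$ observes all balancing sensors and some assignment with values in $[N]$ passes all unobserved tests. In particular, $z^{\rm DDID}=1$ if and only if some such assignment passes at least $P$ tests.*

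**Proof.** For $\eta\in(0,2]$, Observation 2 applies with $O_k=0$ and $M_k=\eta$. Since also $\Phi(w)\le2$, we obtain

$$\Phi(w)=\min\Big\{2,\ \min\Big\{r^T\theta+S(w,\beta)\ \Big|\ \beta\ge0,\ \sum_l\beta_{ll}=1\Big\}\Big\}.$$

The inner problem is piecewise linear, so its minimum is attained. We have $r^T\theta\ge\sum_l\beta_{ll}$ and $S\ge0$, hence $\Phi(w)\ge1$. Equality holds if and only if some feasible $\beta$ satisfies the following conditions.

- $\beta_{ll'}=0$ for distinct box rows $l$ and $l'$.
- $h^T\theta\le0$ for each observed sensor.
- $h^T\beta_l\le0$ for each unobserved sensor and each $l$.

Suppose that these conditions hold. Then $h^T\theta\le0$ for every sensor, observed or not. The balancing sensors force $\theta$ to be constant on the box rows, so $2m\beta_l=(e_l,x_l)$ for some $x_l\ge0$. Balancing sensor $l$ has $h^T\beta_{l+1}>0$, so it is observed.

Some guard of each side is unobserved, which forces $x_{lt}=0$ whenever $l$ and $t$ are on opposite sides. For an unobserved test, the inequalities $h^T\beta_l\le0$ and $h^T\beta_{l'}\le0$ are then exactly its two conditions. Rounding each variable to a nearest element of $[N]$ preserves every condition that it satisfies.

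Conversely, take an assignment with values in $[N]$ that passes all unobserved tests. Set $x_{lt}=0$ for $l,t$ on opposite sides, and let $2m\beta_l=(e_l,x_l)$. Balancing sensors have $h^T\theta=0$, and guards have $h^T\beta_l\le0$ for all $l$.

For a test on $x_{lt}$ and $x_{l't'}$, the quantity $2m\,h^T\beta_k$ is at most $-N$ if $k\notin\{l,l'\}$. For $k\in\{l,l'\}$, it is at most $N$, and it is at most $0$ if the test is passed. So an unobserved test satisfies all its inequalities. An observed test satisfies $2m\,h^T\theta\le2N-(2m-2)N\le0$. ◀

We use two elementary facts about assignments with values in $[N]$.

(F1) Among the four tests with the same variables and the same two values of $j$, exactly one is passed.

(F2) Let $x$ be a left variable and $x'$ a right variable. The indicator of $(x,x')=(a,a')$ is a signed sum of at most four indicators of tests.

To see (F2), note that $x=1$ and $x=N$ are conditions. For any other $a$, the indicator of $x=a$ is the difference of the indicators of $x\le a$ and $x\le a-1$.

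### 5.2 Running time

Under the Exponential Time Hypothesis (ETH), there is no computable function $f$ for which one can decide in time $f(K)N^{o(K)}$ whether an $N$-vertex graph has a clique of size $K$. See [3] and [6, Theorem 14.21].

**Theorem 10.** *Under ETH, no algorithm solves the best-box problem with $\mathcal W$ of the form (7) in time $f(s)\,n^{o(s^2)}$, for any computable $f$. This holds for integer data bounded by a polynomial in $n$.*

**Proof.** Consider a graph with vertex set $[N]$. By adding universal vertices, we may assume that the clique size sought is $K=m^2$ with $m\ge2$. Rename the left variables $x_1,\dots,x_K$ and the right variables $x'_1,\dots,x'_K$. Let $Z$ count the pairs $(i,i')\in[K]^2$ such that either $i=i'$ and $x_i=x'_i$, or $i\ne i'$ and $x_i$ is adjacent to $x'_{i'}$. The graph has a clique of size $K$ if and only if some assignment has $Z=K^2$.

By (F2), $Z$ is a signed sum of at most $4K^2N^2$ indicators of tests. By (F1), each negative term can be replaced by three positive terms and the constant $-1$. We obtain a multiset $\mathcal T$ of at most $12K^2N^2$ tests and a known integer $P_0$ such that every assignment passes exactly $Z+P_0$ tests.

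Set $P=K^2+P_0$. If $P>|\mathcal T|$, there is no clique. Otherwise, Lemma 9 shows that $z^{\rm DDID}=1$ if and only if there is one. The instance has $s^2=16K$, $n=O(K^2N^2)$, and integer data of absolute value at most $mN$. The stated running time would therefore contradict ETH. ◀

### 5.3 Size of sharp formulations

The correlation polytope is $\mathrm{COR}(p)=\operatorname{conv}\{zz^T\mid z\in\{0,1\}^p\}$. Fiorini et al. [7] proved that its extended formulations have exponential size. Kaibel and Weltge [10] showed that they have at least $1.5^p$ inequalities.

**Theorem 11.** *Let $s\ge8$ be a multiple of 4. For infinitely many $n$, there is a best-box instance with $s$ rows and $\mathcal W$ of the form (7) such that every extended formulation of the convex hull of the optimal observations has at least*

$$(n/s^4)^{s^2/64}$$

*inequalities. The same bound holds for every sharp formulation of the instance.*

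**Proof.** Let $N=2^p$, let $\mathcal T$ contain every test once, and set $P=K^2(N-1)^2=|\mathcal T|/4$. By (F1), every assignment $x$ passes exactly $P$ tests. By Lemma 9, the optimal observations are exactly the vectors $w^x$ that observe the balancing sensors and the $3P$ tests failed by $x$.

Let $z,z'\in\{0,1\}^{Kp}$ list the binary digits of the left and right variables of $x$, each variable being decreased by one. By (F2), every function of one left and one right variable is affine in $w^x$. So an affine map sends $w^x$ to $(z,z',Q)$, where $Q=z(z')^T$.

On the convex hull of these images, the inequality $\sum_i(z_i+z'_i-2Q_{ii})\ge0$ is valid. It is tight exactly at the vertices with $z=z'$, so it defines a face that projects onto $\mathrm{COR}(Kp)$. Taking faces and affine images does not increase the number of inequalities needed. Hence at least $1.5^{Kp}\ge N^{K/2}$ inequalities are required.

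The number of items is

$$n=4m+4P+2(q+1)=10P+8m+2\le s^4N^2 .$$

Since $K=s^2/16$, we get $N^{K/2}\ge(n/s^4)^{s^2/64}$. Finally, adding the equation $\eta=1$ to a sharp formulation gives an extended formulation of the convex hull of the optimal observations. ◀

In the instances of this section, a box never costs more than 2 and a sensor never costs less. Removing the sensors from $\mathcal Y$ thus leaves $\Phi$ unchanged and makes the observation indirect. Theorems 10 and 11 therefore also hold in the setting of Theorem 5, with $|\mathcal Y|=s/2$. For indirect observation with $\mathcal W$ of the form (7), the worst-case size of a smallest sharp formulation is consequently $n^{\Theta(s^2)}$.

## 6 Conclusion

For the min-max problem, [13] showed that the bound of $O(n^s)$ nominal problems survives the passage from non-negative to arbitrary constraints. The choice of the observations behaves differently. In the best-box problem, the same passage raises the number of linear problems over $\mathcal W$ from at most $sn$ to $\Theta(n^{s^2+s-1})$. A quadratic exponent persists under a cardinality bound with unobservable items, both for the running time under ETH and for the size of sharp formulations.

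Two questions remain open. First, for sets of the form (7), our bounds do not determine the constant in front of $s^2$. Second, all our lower bounds concern exact solutions, and the gaps in our instances are small. It would be interesting to know whether a fixed relative error can be reached with an exponent linear in $s$.

## A Proof of Observation 1

Suppose that $\alpha$ satisfies the condition. Observe $q$ of the $q+1$ items involved, set $\beta_k=\alpha$ for the remaining one, and set the other vectors to zero. Then $L(w,\beta)<0$, and Lemma 1 applies.

Conversely, suppose that $\Phi(w)<\eta$. For each $k$, project $\{\xi\in\Xi\mid\xi_k\ge\ell_k\}$ on the observed coordinates. These convex sets lie in a space of dimension at most $q$ and have no common point. By Helly's theorem, this is already the case for a set $Q$ of at most $q+1$ indices. A similar argument bounds the number of policies in [11].

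It follows that no $\xi\in\Xi$ satisfies $\xi_k\ge\ell_k$ for all $k\in Q$. Farkas' lemma gives $\alpha\ge0$ such that

$$r^T\alpha+\sum_ig_i(\alpha)-\sum_{k\in Q}\ell_k[a_k^T\alpha]^+<0 .$$

Decomposing $\alpha$ conformally shows that the same inequality holds for a member of $\mathcal R$. ◀

## B Proof of Theorem 5

As in [12], $\Phi(w)$ is the maximum of $\eta$ over all families $(\xi^y)_{y\in\mathcal Y}$ in $\Xi$ that agree on the observed coordinates and satisfy $\eta\le(c+\xi^y)^Ty$. Dualize these last constraints with multipliers $\tau_y$, and the constraints $A\xi^y\le r$ with multipliers $\beta_y$. Since $y$ vanishes on $J$ and $w$ vanishes on $I$, we obtain

$$\Phi(w)=\min_{\substack{\tau,\beta\ge0\\ \sum_y\tau_y=1}}\ \sum_{y}\Big(f_y(\tau_y,\beta_y)+\sum_{i\in J}(1-w_i)g_i(\beta_y)\Big)+\sum_{i\in J}w_ig_i(\theta), \tag{8}$$

where

$$f_y(\tau,\alpha)=\tau c^Ty+r^T\alpha+\sum_{i\in I}d_i[\tau y_i-a_i^T\alpha]^+ .$$

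Apply Lemma 3 to the unit vectors of $\mathbb R^{s+1}$ and the $2n$ vectors $(0,-a_i)$ and $(1,-a_i)$. This gives $O(n^s)$ vectors $v=(\tau_v,\alpha_v)$. For each of them, compute $F_v=\min_yf_y(v)$. This is a nominal problem because $f_y(v)$ is affine in the binary vector $y$, as in [13, Theorem 4]. It does not depend on $w$.

For $u\ge0$, let $\tau(u)=\sum_vu_v\tau_v$ and $\theta(u)=\sum_vu_v\alpha_v$, and define

$$\Lambda(w,u)=\sum_vu_v\Big(F_v+\sum_{i\in J}(1-w_i)g_i(\alpha_v)\Big)+\sum_{i\in J}w_ig_i(\theta(u)).$$

We claim that $\Phi(w)=\min\{\Lambda(w,u)\mid u\ge0,\ \tau(u)=1\}$. Given a solution of (8), decompose each $(\tau_y,\beta_y)$ conformally and add up the coefficients. This gives a feasible $u$ of no larger cost. Conversely, given $u$, assign each $u_vv$ to a solution $y$ that attains $F_v$, and sum the vectors assigned to each $y$. By sublinearity of $f_y$ and $g_i$, this gives a solution of (8) of no larger cost.

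It follows that $\Lambda(w,u)\ge\tau(u)\Phi(w)$ for all $u\ge0$. For $\tau(u)>0$, this holds by scaling. For $\tau(u)=0$, a negative value of the sublinear function $\Lambda(w,\cdot)$ would make the minimum unbounded.

Now apply Lemma 3 to the vectors $\alpha_v$, with $b_i=a_i$. This gives a set $\mathcal U$ of size $O(n^{s^2+s-1})$. Write an optimal $u$ as a conformal combination $\sum_j\gamma_ju^j$ of members of $\mathcal U$, with all $\gamma_j>0$. Then

$$\sum_j\gamma_j\big(\Lambda(w,u^j)-\tau(u^j)\Phi(w)\big)=0,$$

so every term vanishes. Some $u^j$ has $\tau(u^j)>0$, and hence

$$\Phi(w)=\min\{\Lambda(w,u)/\tau(u)\mid u\in\mathcal U,\ \tau(u)>0\}.$$

Each function in this minimum is affine in $w$.

Finally, the convex hull of the epigraph of $\Phi$ over $\mathcal W$ is the convex hull of the union of the polyhedra

$$\{(w,\eta)\mid w\in\operatorname{conv}(\mathcal W),\ \eta\ge\Lambda(w,u)/\tau(u)\}.$$

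These polyhedra share their recession cone. By Balas' theorem [1] (see also [8]), the convex hull of such a union has an extended formulation whose size is at most the sum of their sizes plus their number. This gives the stated bound. ◀
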